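\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{applemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\bm{X}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\g}{\bm{g}}
\newcommand{\h}{\bm{h}}
\newcommand{\p}{\bm{p}}
\newcommand{\s}{\bm{s}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\rr}{\bm{r}}
\newcommand{\D}{\bm{\Delta}}
\newcommand{\eps}{\bm{\epsilon}}
\newcommand{\ksp}[1]{\|#1\|_k^{sp}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\supp}{supp}

\title{Iterative Regularization with $k$-support Norm:\\
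A Short Proof of the Early Stopping Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse vector can be estimated from noisy linear measurements by stopping an
optimization method early. De Vazelhes, Mukhoty, Yuan and Gu proved an error
bound with explicit constants for one such method, IRKSN, which is built on the
$k$-support norm. Their proof computes subdifferentials and Fenchel conjugates,
and then calls on a theorem about accelerated dual gradient descent, which in
turn calls on the theory of inexact proximal methods. We replace this whole
chain with an elementary proof that quotes no convergence result and uses no
conjugate or subdifferential. One Cauchy--Schwarz estimate handles the
$k$-support norm, and one telescoping inequality handles both the momentum and
the noise. We obtain the same constants for a wider range of the parameter
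$\alpha$, and we show that on the example of the original paper this range
cannot be enlarged.
\end{abstract}

\section*{Introduction}

Many problems in statistics and imaging ask for a vector $\w^*\in\R^d$ with only
$k$ non-zero entries, given a matrix $\X=[\x_1,\dots,\x_d]\in\R^{n\times d}$ and
data
\[
\y^\delta=\y+\eps,\qquad \y=\X\w^*,\qquad \|\eps\|\le\delta .
\]
An iterative regularization method starts to minimize a regularizer subject to
$\X\w=\y^\delta$, and halts before it has fitted the noise. \citet{dv2024}
proposed to base the regularizer on the $k$-support norm, and named the
resulting algorithm IRKSN. Their main theorem bounds the error after $t$ steps
by $at\delta+bt^{-1}$, with explicit $a$ and $b$. Its hypotheses can hold when
the usual conditions for $\ell_1$ recovery fail.

The existing proof spans three papers. \citet{dv2024} verify a source condition
through the subdifferential of the squared top-$k$ norm, and show that the
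source element solves a Fenchel dual problem. They then apply Theorem~4.2 of
\citet{matet2017}. That theorem is derived from the analysis by
\citet{aujol2015} of accelerated proximal methods with computational errors.

We give a direct proof, in which every step concerns the single function
\[
H(\w,\vv)=R(\w^*)-R(\w)+\langle\vv,\y-\X\w\rangle ,
\]
where $R$ is the regularizer. This function is affine in $\vv$, strongly concave
in $\w$, and zero at $\w=\w^*$. The recovery conditions give a vector $\uu$ with
$H(\cdot,\uu)\le0$. These four properties are enough to follow the algorithm
from one step to the next. Table~\ref{tab:comp} compares the two proofs.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove the early stopping bound for IRKSN, with its original constants,
from the definitions. The proof includes the part that was previously imported
from other papers.
\item The same proof allows $\alpha\le\eta/\min_{j\in S}|w_j^*|$ in place of
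$\alpha<\eta/\|\w^*\|_\infty$, where $S$ is the support of $\w^*$ and $\eta$ is
the margin in the recovery condition.
\item On the example of \citet{dv2024}, we show that recovery fails for every
larger $\alpha$.
\end{enumerate}

\begin{table}[ht]
\centering\small
\begin{tabular}{p{2.9cm}p{6.9cm}p{5.1cm}}
\toprule
Step & Existing proof & This paper\\
\midrule
Source condition &
Dual of the $k$-support norm, conjugate of a squared norm, inversion of
subdifferentials, subdifferential of a maximum, hard thresholding &
Cauchy--Schwarz on each atom (Lemma~\ref{lem:cert})\\
\addlinespace
Dual optimality &
Fenchel dual problem, subdifferential chain rule &
Not needed\\
\addlinespace
Smoothness &
Duality between strong convexity and smoothness &
Completing a square (Lemma~\ref{lem:basic})\\
\addlinespace
Momentum and noise &
Quoted from \citet{matet2017}, who use \citet{aujol2015} &
One telescoping inequality (Lemma~\ref{lem:stab})\\
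\bottomrule
\end{tabular}
\caption{What each proof of the early stopping bound relies on.}
\label{tab:comp}
\end{table}

\section*{Preliminaries}

\paragraph{Notations.} For vectors, $\|\cdot\|$ is the Euclidean norm. Given
$S\subseteq[d]=\{1,\dots,d\}$, we write $\bar S$ for its complement, and $\w_S$
and $\X_S$ for the entries and columns indexed by $S$. A maximum over the empty
set is $0$. The Moore--Penrose inverse of $\bm M$ is $\bm M^\dagger$. We use
three of its standard properties: $\bm M\bm M^\dagger$ is the orthogonal
projection onto the range of $\bm M$; the least-norm solution of a solvable
system $\bm M\z=\y$ is $\bm M^\dagger\y$, which lies in the range of
$\bm M^\top$; and
$(\bm M\bm M^\top)^\dagger=(\bm M^\top)^\dagger\bm M^\dagger$.

Throughout, $L>0$ is any upper bound on the operator norm of $\X$. It takes the
place of the symbol $\|\X\|$, which is the nuclear norm in \citet{dv2024} and
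the operator norm in \citet{matet2017}. Both choices are therefore covered.

\paragraph{Related works.} The closest works are \citet{dv2024}, to whom the
theorem and the choice of $\uu$ are due, and \citet{matet2017}, who proved the
bound for a general strongly convex regularizer under a source condition; see
also \citet{villa2023}. We know of no other proof of the theorem for IRKSN. The
faces of $k$-support balls, which underlie the source condition, are studied in
general by \citet{chancelier2025}. We need only the easy half of the duality
between the $k$-support and top-$k$ norms \citep{argyriou2012}, and we reprove
it in one line.

A second group of works obtains early stopping rates for related accelerated
schemes under abstract source conditions. These include dual diagonal descent
\citep{calatroni2021}, dual gradient methods in Banach spaces \citep{jin2022},
and primal-dual splitting \citep{mirciu2026}. They address more general
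settings, and their analyses are built on Fenchel duality.

Finally, the devices in our treatment of momentum are classical. The energy is
the one that \citet{beck2009} used for the method of \citet{nesterov1983}.
Splitting an affine minorant along a convex combination follows
\citet{tseng2008}, and taking a Lagrangian as that minorant follows
\citet{nesterov2005}. The primal error is bounded by the dual gap as in
\citet{beck2014}. Our estimate \eqref{eq:sum} has the same form as Proposition~2
of \citet{schmidt2011}, which concerns other momentum coefficients. Such
estimates are usually reached by summing, bounding the iterates with a lemma on
recursive sequences, and substituting back. We skip these stages by following
the square root of the energy, as is customary for evolution equations
\citep{brezis1973}. What we add is the direct check of the source condition,
with its wider range of $\alpha$, and the arrangement of these devices into one
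short argument about $H$.

\paragraph{$k$-support Norm Regularization.} Two definitions are needed to state
the algorithm.

\begin{definition}[\citealp{argyriou2012}]\label{def:ksp}
For $k\in[d]$, the $k$-support norm of $\w\in\R^d$ is
\[
\ksp{\w}=\min\Big\{\sum_{I}\|\bm a_I\| \;:\; \w=\sum_I\bm a_I,\
\supp(\bm a_I)\subseteq I\Big\},
\]
where $I$ runs over the subsets of $[d]$ with at most $k$ elements. We call the
vectors $\bm a_I$ atoms.
\end{definition}

The triangle inequality gives $\ksp{\w}\ge\|\w\|$. Equality holds if $\w$ has at
most $k$ non-zero entries, since $\w$ is then a single atom.

\begin{definition}[Proximal operator]\label{def:prox}
For a convex $f:\R^d\to\R$, the point $\prox_f(\z)$ is the unique minimizer of
$\w\mapsto f(\w)+\frac12\|\w-\z\|^2$.
\end{definition}

\section*{The Algorithm}

For $0<\alpha\le1$, set
\[
F(\w)=\frac{1-\alpha}{2}\big(\ksp{\w}\big)^2,\qquad
R(\w)=F(\w)+\frac{\alpha}{2}\|\w\|^2 .
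\]
IRKSN is the accelerated dual gradient descent of \citet{matet2017} for this
$R$. It turns a vector $\vv\in\R^n$ into an estimate of $\w^*$ by the map
\begin{equation}\label{eq:P}
P(\vv):=\prox_{\alpha^{-1}F}(-\alpha^{-1}\X^\top\vv)
=\arg\min_{\w}\big\{R(\w)+\langle\vv,\X\w\rangle\big\}.
\end{equation}
The second expression follows by expanding the square in
Definition~\ref{def:prox}.

\begin{algorithm}[ht]
\caption{IRKSN \citep{dv2024}}\label{alg:irksn}
\begin{algorithmic}
\STATE {\bfseries Input:} $\hat\vv_0=\hat\z_{-1}\in\R^n$,
$\gamma=\alpha L^{-2}$, $\theta_0=1$
\FOR{$t=0,1,2,\dots$}
\STATE $\hat\rr_t\leftarrow P(\hat\vv_t)$
\STATE $\hat\z_t\leftarrow\hat\vv_t+\gamma(\X\hat\rr_t-\y^\delta)$
\STATE $\hat\w_t\leftarrow P(\hat\z_t)$
\STATE $\theta_{t+1}\leftarrow\big(1+\sqrt{1+4\theta_t^2}\big)/2$
\STATE $\hat\vv_{t+1}\leftarrow\hat\z_t
+\frac{\theta_t-1}{\theta_{t+1}}(\hat\z_t-\hat\z_{t-1})$
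\ENDFOR
\end{algorithmic}
\end{algorithm}

The original listing leaves two points open. It prints the line for $\hat\w_t$
above the line for $\hat\z_t$, so it can also be read as
$\hat\w_t=P(\hat\z_{t-1})$. It also gives no value for $\hat\vv_0$. Our theorem
covers both readings and every starting point.

\section*{Main Results}

We first recall the hypotheses of \citet{dv2024}, which we keep unchanged, and
then state the bound.

\subsection*{Assumptions}

\begin{assumption}\label{ass:sol}
The support $S$ of $\w^*$ has $k$ elements, $\X\w^*=\y$, and $\w_S^*$ has the
least Euclidean norm among the solutions of $\X_S\z=\y$.
\end{assumption}

\begin{assumption}\label{ass:gap}
$\displaystyle
\max_{\ell\in\bar S}|\langle\X_S^\dagger\x_\ell,\w_S^*\rangle|
<\min_{j\in S}|\langle\X_S^\dagger\x_j,\w_S^*\rangle|$.
\end{assumption}

The admissible values of $\alpha$ depend on the two numbers
\[
\eta:=\min_{j\in S}|\langle(\X_S\X_S^\top)^\dagger\y,\x_j\rangle|
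-\max_{\ell\in\bar S}|\langle(\X_S\X_S^\top)^\dagger\y,\x_\ell\rangle|,
\qquad m:=\min_{j\in S}|w_j^*| .
\]

\subsection*{Discussion on the Assumptions}

All the inner products above are entries of one vector. Put
\[
\uu:=-(\X_S^\top)^\dagger\w_S^*,\qquad \g:=-\X^\top\uu .
\]
Assumption~\ref{ass:sol} gives $\w_S^*=\X_S^\dagger\y$, so
$g_i=\langle\X_S^\dagger\x_i,\w_S^*\rangle
=\langle(\X_S\X_S^\top)^\dagger\y,\x_i\rangle$ for all $i$. Moreover
$\g_S=\X_S^\top(\X_S^\top)^\dagger\w_S^*$ is the projection of $\w^*_S$ onto the
range of $\X_S^\top$, which already contains $\w_S^*$. Hence, whether or not
$\X_S$ is injective,
\begin{equation}\label{eq:g}
\g_S=\w_S^*,\qquad \eta=m-\max_{\ell\in\bar S}|g_\ell| .
\end{equation}
In particular $\eta/m\le1$, and Assumption~\ref{ass:gap} says exactly that
$\eta>0$.

\subsection*{Early Stopping Bound}

\begin{theorem}[Early Stopping Bound]\label{thm:main}
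Suppose that Assumptions~\ref{ass:sol} and~\ref{ass:gap} hold, and let
$0<\alpha\le\eta/m$ and $\delta\ge0$. The iterates of IRKSN started at
$\hat\vv_0=\bm0$ satisfy, for all $t\ge1$,
\[
\|\hat\w_t-\w^*\|\le at\delta+bt^{-1},\qquad
a=\frac4L,\qquad b=\frac{2L\,\|(\X_S^\top)^\dagger\w_S^*\|}{\alpha}.
\]
If $0<\delta\le1$, $c>0$ and $t_\delta=\lceil c\delta^{-1/2}\rceil$, then
\[
\|\hat\w_{t_\delta}-\w^*\|\le\big(a(c+1)+bc^{-1}\big)\delta^{1/2}.
\]
For an arbitrary $\hat\vv_0$, both bounds hold with
$b=2L\|\hat\vv_0+(\X_S^\top)^\dagger\w_S^*\|/\alpha$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

\paragraph{Discussion.} The theorem of \citet{dv2024} is the case $L=\|\X\|$,
$0<\delta\le 1$, $t\ge2$ and $\alpha<\eta/\|\w^*\|_\infty$. It is contained in
Theorem~\ref{thm:main} because $m\le\|\w^*\|_\infty$.

Their constant $b$ corresponds to the start $\hat\vv_0=\bm0$. Some such
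convention is necessary, since no constant works for all starting points. Indeed,
take $\X=(1\ \ 0)$, $\w^*=(1,0)$, $k=L=1$, $\alpha=\frac12$ and $\eps=\bm0$. Then
$P(v)=(-v,0)$ and $\hat z_t+1=\frac12(\hat v_t+1)$. The errors of $P(\hat z_1)$
and $P(\hat z_2)$ are $\frac14|\hat v_0+1|$ and $\frac{1-\beta}8|\hat v_0+1|$,
where $\beta=(\theta_1-1)/\theta_2<1$. Both are unbounded in $\hat v_0$.

\section*{Illustrating Example}

This section, which the proof does not use, shows that the condition
$\alpha\le\eta/m$ cannot be relaxed in general. In Example~1 of \citet{dv2024},
$k=3$, the columns $\x_0,\x_1,\x_2$ are linearly independent, and
\[
\x_3=\tfrac9{11}\x_0+\tfrac6{11}\x_1+\tfrac2{11}\x_2,\qquad
\x_4=\tfrac13\x_0+\tfrac{14}{15}\x_1+\tfrac2{15}\x_2,\qquad
\w^*=(1,1,-4,0,0).
\]
Here $\g=(1,1,-4,\frac7{11},\frac{11}{15})$, $m=1$ and $\eta=\frac4{15}$. The
original theorem gives recovery for $\alpha<\frac1{15}$, and
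Theorem~\ref{thm:main} gives it for $\alpha\le\frac4{15}$.

\paragraph{Failure for larger $\alpha$.} Let $\frac4{15}<\alpha\le1$. The vector
$\h=(-\frac13,-\frac{14}{15},-\frac2{15},0,1)$ satisfies $\X\h=\bm0$. For small
$\tau>0$, the point $\w=\w^*+\tau\h$ is a convex combination of
$(w_0+\tau,w_1,w_2,0,0)$ and $(0,w_1,w_2,0,w_0+\tau)$. Both are $3$-sparse and
have squared norm $\|\w\|^2+2w_0\tau$, so this number bounds $(\ksp{\w})^2$.
Therefore
\[
R(\w^*+\tau\h)\le\tfrac12\|\w\|^2+(1-\alpha)w_0\tau
=R(\w^*)+\big(\tfrac4{15}-\alpha\big)\tau+O(\tau^2).
\]
Fix $\tau$ with $R(\w^*+\tau\h)<R(\w^*)$. By continuity, $R(\w'+\tau\h)<R(\w')$
for all $\w'$ in a neighborhood of $\w^*$. Since $\X\h=\bm0$, no such $\w'$ is a
minimizer in \eqref{eq:P}, whatever $\vv$ is. So the iterates never enter this
neighborhood, even without noise.

\section*{Conclusion}

The early stopping bound for IRKSN follows from the definition of the
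$k$-support norm and the strong convexity of the regularizer, with no appeal to
duality theory or to results on inexact methods. The direct argument keeps the
original constants. It also widens the range of $\alpha$, up to the exact
threshold on the original example.

\appendix

\section{Notations and definitions}

For $\w\in\R^d$ and $\vv\in\R^n$, let
\[
H(\w,\vv):=R(\w^*)-R(\w)+\langle\vv,\y-\X\w\rangle,\qquad
G(\vv):=\max_{\w}H(\w,\vv).
\]
By \eqref{eq:P}, the maximum is attained at $P(\vv)$. Since $H(\w^*,\vv)=0$, we
have $G\ge0$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The recursion for $\theta$ gives $\frac12\le\theta_{j+1}-\theta_j\le1$, so
$1+j/2\le\theta_j\le1+j$. In either reading of the algorithm,
$\hat\w_t=P(\hat\z_j)$ with $j\in\{t-1,t\}$, and then $t/2\le\theta_j\le2t$ for
$t\ge1$. Lemmas~\ref{lem:cert} and~\ref{lem:stab} below yield
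\[
\|\hat\w_t-\w^*\|\le\frac{4t\delta}{L}+\frac{2L\|\hat\vv_0-\uu\|}{\alpha t}
=at\delta+bt^{-1}.
\]
The second bound follows because
$c\delta^{-1/2}\le t_\delta\le(c+1)\delta^{-1/2}$ when $0<\delta\le1$.
\end{proof}

\begin{applemma}\label{lem:cert}
Under the hypotheses of Theorem~\ref{thm:main}, the vector
$\uu=-(\X_S^\top)^\dagger\w_S^*$ satisfies $H(\w,\uu)\le0$ for all $\w$.
\end{applemma}

\begin{proof}
Let $\p=\g-\alpha\w^*$, where $\g=-\X^\top\uu$. By \eqref{eq:g},
$\p_S=(1-\alpha)\w_S^*$, while $|p_\ell|\le m-\eta\le(1-\alpha)m$ for
$\ell\in\bar S$. So no entry of $\p$ outside $S$ exceeds an entry in $S$ in
absolute value, and $\|\p_I\|\le\|\p_S\|=(1-\alpha)\|\w^*\|$ whenever $|I|\le k$.
Cauchy--Schwarz on each atom in Definition~\ref{def:ksp} now gives
$\langle\p,\w\rangle\le(1-\alpha)\|\w^*\|\ksp{\w}$. Using
$xy\le\frac12(x^2+y^2)$,
\[
\langle\g,\w\rangle\le(1-\alpha)\|\w^*\|\ksp{\w}+\alpha\|\w^*\|\|\w\|
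\le\tfrac12\|\w^*\|^2+R(\w).
\]
Finally $R(\w^*)=\frac12\|\w^*\|^2$ and $\langle\g,\w^*\rangle=\|\w^*\|^2$, so
$H(\w,\uu)=\langle\g,\w\rangle-\frac12\|\w^*\|^2-R(\w)\le0$.
\end{proof}

\begin{applemma}\label{lem:stab}
If $H(\w,\uu)\le0$ for all $\w$, then for all $t\ge0$,
\[
\|P(\hat\z_t)-\w^*\|\le\frac{2\theta_t\delta}{L}
+\frac{L\|\hat\vv_0-\uu\|}{\alpha\theta_t}.
\]
\end{applemma}

\begin{proof}
Put $\theta_{-1}=0$, so that $\theta_t^2=\theta_{t-1}^2+\theta_t$ for all
$t\ge0$. Put $\s_{-1}=\hat\vv_0$ and
$\s_t=\theta_t\hat\z_t-(\theta_t-1)\hat\z_{t-1}$ for $t\ge0$. We follow the
quantity
\[
e_t:=\big(2\gamma\theta_t^2\,G(\hat\z_t)+\|\s_t-\uu\|^2\big)^{1/2},
\qquad e_{-1}=\|\hat\vv_0-\uu\| .
\]
Fix $t\ge0$. The definition of $\hat\vv_t$ can be written as
$\s_{t-1}=\theta_t\hat\vv_t-(\theta_t-1)\hat\z_{t-1}$, so
\begin{equation}\label{eq:step}
\D:=\s_t-\s_{t-1}=\theta_t(\hat\z_t-\hat\vv_t)
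=\gamma\theta_t(\X\hat\rr_t-\y-\eps).
\end{equation}
We then have
\begin{align*}
2\gamma\theta_t^2\,G(\hat\z_t)
&\overset{(a)}{\le}2\gamma\theta_t^2\,H(\hat\rr_t,\hat\z_t)+\|\D\|^2\\
&\overset{(b)}{=}2\gamma\theta_{t-1}^2\,H(\hat\rr_t,\hat\z_{t-1})
 +2\gamma\theta_t\,H(\hat\rr_t,\s_t)+\|\D\|^2\\
&\overset{(c)}{\le}2\gamma\theta_{t-1}^2\,G(\hat\z_{t-1})
 -2\langle\s_t-\uu,\D+\gamma\theta_t\eps\rangle+\|\D\|^2 .
\end{align*}
Here (a) is Lemma~\ref{lem:basic}(2). Step (b) holds because
$H(\hat\rr_t,\cdot)$ is affine and
$\theta_t^2\hat\z_t=\theta_{t-1}^2\hat\z_{t-1}+\theta_t\s_t$. Step (c) uses
$H\le G$, then \eqref{eq:step} together with
\[
H(\hat\rr_t,\s_t)\le H(\hat\rr_t,\s_t)-H(\hat\rr_t,\uu)
=\langle\s_t-\uu,\y-\X\hat\rr_t\rangle .
\]
Adding $\|\s_t-\uu\|^2$ to both ends of the chain completes the square
$\|\s_t-\uu-\D\|^2=\|\s_{t-1}-\uu\|^2$. As $\|\s_t-\uu\|\le e_t$, we get
\[
e_t^2\le e_{t-1}^2-2\gamma\theta_t\langle\s_t-\uu,\eps\rangle
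\le e_{t-1}^2+2\gamma\theta_t\delta\,e_t .
\]
Hence $e_t\le e_{t-1}+2\gamma\theta_t\delta$: this is clear if $e_t\le e_{t-1}$,
and otherwise we divide by $e_t$. Since $\theta_t=\theta_t^2-\theta_{t-1}^2$,
these inequalities telescope to
\begin{equation}\label{eq:sum}
e_t\le\|\hat\vv_0-\uu\|+2\gamma\theta_t^2\delta .
\end{equation}
On the other hand, Lemma~\ref{lem:basic}(1) at $\w=\w^*$ gives
$e_t\ge\sqrt{\alpha\gamma}\,\theta_t\|P(\hat\z_t)-\w^*\|$. Substituting
$\gamma=\alpha L^{-2}$ finishes the proof.
\end{proof}

\section{Useful Results}

It remains to prove the two standard consequences of strong concavity that were
used above.

\begin{applemma}\label{lem:basic}
For all $\w\in\R^d$ and $\vv,\z\in\R^n$:
\begin{enumerate}
\item[(1)] $H(\w,\vv)+\frac\alpha2\|\w-P(\vv)\|^2\le G(\vv)$;
\item[(2)] $G(\z)\le H(P(\vv),\z)+\frac1{2\gamma}\|\z-\vv\|^2$.
\end{enumerate}
\end{applemma}

\begin{proof}
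Write $\rr=P(\vv)$.

\textbf{Proof of (1).} As $F$ is convex, $H(\cdot,\vv)$ is $\alpha$-strongly
concave. Its value at $\tau\w+(1-\tau)\rr$ is at most $G(\vv)$, so for
$0<\tau<1$,
\[
\tau H(\w,\vv)+(1-\tau)G(\vv)+\tfrac\alpha2\tau(1-\tau)\|\w-\rr\|^2\le G(\vv).
\]
Subtract $(1-\tau)G(\vv)$, divide by $\tau$, and let $\tau\to0$.

\textbf{Proof of (2).} For every $\w$, part (1) gives
\begin{align*}
H(\w,\z)-H(\rr,\z)&=H(\w,\vv)-G(\vv)+\langle\z-\vv,\X(\rr-\w)\rangle\\
&\le-\frac\alpha2\|\w-\rr\|^2+L\|\z-\vv\|\|\w-\rr\|
\le\frac{L^2}{2\alpha}\|\z-\vv\|^2 .
\end{align*}
Maximize over $\w$ and recall that $L^2/\alpha=1/\gamma$.
\end{proof}

\end{document}
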